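# Testing High Dimensional Parameters with the $(s_0,p)$-Norm: Bootstrap Theory for Every $s_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Zhang, Zhou and Liu test a $q$-dimensional vector of $U$-statistic parameters with the $\ell_p$-norm of its $s_0$ largest studentized entries. They justify a Gaussian multiplier bootstrap when $s_0^2\log q=O(n^\delta)$ with $\delta<1/7$. We remove the restriction on $s_0$. For all $1\le s_0\le q$, with $\log q$ a small power of $n$, we identify the limit of the bootstrap: it is a Gaussian vector whose coordinates are randomly rescaled by $1+O_p(n^{-1/2})$. Consequently the original individual and data-adaptive tests keep every level below $1/2$ for every $s_0$. After one random reweighting of the jackknife variance, the bootstrap is consistent and the size is asymptotically exact, again for every $s_0$. Without the reweighting, consistency holds for $s_0\le n^{1-\kappa}$ and can fail at $s_0\asymp n$. The covariance matrix may be singular and may have strong factors.

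**Keywords:** high dimensional hypothesis tests, $U$-statistics, multiplier bootstrap, data-adaptive tests, Gaussian correlation inequality.

## 1. Introduction

The $(s_0,p)$-norm tests of Zhou, Zhang, Zhou and Liu [20] are meant to detect both sparse and dense alternatives, and [20] recommends taking $s_0$ near the number of nonnull coordinates. Their main theorem, however, requires $s_0=o(n^{1/14})$. Their simulations go up to $s_0=q$, and their data example uses $s_0=8000$ with 85 subjects. This paper gives a theory for the whole range of $s_0$.

### 1.1 General setup

Let $X_1,\dots,X_n$ be independent observations, divided into two i.i.d. samples with index sets $I_1,I_2$ and sizes $n_1\asymp n_2$. Let $\Phi=(\Phi_1,\dots,\Phi_q)^\top$ be a symmetric kernel of fixed order $m$. Write $\hat u_\gamma$ for its $U$-statistic in sample $\gamma$, and $u_\gamma=E\hat u_\gamma$. We test
$$H_0:u_1=u_2\qquad\text{against}\qquad H_1:u_1\ne u_2 .$$
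The one-sample problem is included by taking $I_2=\emptyset$ and $\hat u_2=u_2=u_0$ known.

### 1.2 Special cases and applications

The case $m=1$ covers mean vectors, and $m=2$ covers covariance and Kendall's tau matrices. The choice $s_0=q$ gives the ordinary $\ell_p$-norm. Examples are the sum of squared Welch statistics and the studentized Frobenius distance between two Kendall matrices.

### 1.3 Background and existing work

The proof in [20] approximates the norm ball by a polytope and applies the central limit theorem of [2]. That theorem was improved in [3], and its sharp form without covariance restrictions is now known [4]; see also [14]. A polytope argument still pays powers of $s_0$. Under the assumptions of [20], a net combined with [4, Corollary 3] gives an error of order $s_0^2/\sqrt n$, up to logarithms, for linear statistics.

More is known for special norms. Fang and Koike [8] treat centered Euclidean balls in dimension $o(n)$. Chernozhukov and Koike [5] treat intersections of projected balls, with an example in which the multiplier bootstrap fails at rank proportional to $n$. Giessing and Fan [9] study $\ell_p$-norms of sums, and [6, 19] study a single order statistic. Shu and Zhu [18] calibrate an adaptive mean test in exponential dimension by replacing norms with diagonal-free, leave-out standardized statistics, under a moment equivalence condition. None of these results covers the studentized $(s_0,p)$-norm with unrestricted $s_0$.

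### 1.4 Our contributions

- We find the conditional limit law of the bootstrap in [20] for every $s_0\le q$. This gives bootstrap consistency for every $s_0$ after a small change in the variance estimator (Theorem 3.1(i)).
- We prove that the unmodified tests, including the combined test, keep their level for every $s_0$ (Theorems 3.1(ii) and 3.3).
- We approximate the law of the statistic with relative accuracy $o(n^{-1/2})$, uniformly in $s_0$ (Theorem 3.1(iii)). Studentization and the second Hoeffding term cannot be discarded at this accuracy, and the proof uses an exact cancellation produced by the jackknife.

The price is a smaller, unoptimized exponent in the bound on $\log q$.

### 1.5 Notation

Let $|x|_{(1)}\ge\dots\ge|x|_{(q)}$ be the ordered absolute entries of $x$, and $\|x\|_{(s,p)}=(\sum_{k\le s}|x|_{(k)}^p)^{1/p}$. Products, ratios and powers of vectors in $\mathbb R^q$ are coordinatewise. We write $|\cdot|$ for a Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\partial_y$ for a directional derivative, and $\Phi_0$ for the standard normal distribution function.

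### 1.6 Paper organization

Section 2 describes the tests, Section 3 states the results, and Section 4 discusses their limits. Appendices A–D contain the proofs.

## 2. Methodology

### 2.1 Individual tests based on the $(s_0,p)$-norm

For $i\in I_\gamma$, let $\hat Q_i$ be the average of $\Phi$ over the $m$-subsets of $I_\gamma$ containing $i$. Put $e_i=\pm m(\hat Q_i-\hat u_\gamma)/n_\gamma$, with the plus sign for $\gamma=1$. With independent standard normal multipliers $\varepsilon_i^b$, $0\le b\le B$, define
$$N=\frac{\hat u_1-\hat u_2}{(\sum_ie_i^2)^{1/2}},\qquad N^b=\frac{\sum_i\varepsilon_i^be_i}{(\sum_ie_i^2)^{1/2}}\quad(b\ge1),\qquad \tilde N=\frac{\hat u_1-\hat u_2}{\{\sum_i(\varepsilon_i^0)^2e_i^2\}^{1/2}} .$$
The vectors $N$ and $N^b$ are those of [20], and $\tilde N$ is our reweighted version. Write $N_{(s_0,p)}=\|N\|_{(s_0,p)}$, and similarly for the others. The individual test rejects when
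$$\hat P_p=(B+1)^{-1}\sum_{b=1}^B1\{N^b_{(s_0,p)}>N_{(s_0,p)}\}\le\alpha .$$

### 2.2 Data-adaptive combined test

Fix a finite set $\mathcal P\subset[1,\infty]$. The low cost procedure of [20] sets
$$N_{\rm ad}=\min_{p\in\mathcal P}\hat P_p,\qquad N^b_{\rm ad}=\min_{p\in\mathcal P}B^{-1}\sum_{b'\ne b}1\{N^{b'}_{(s_0,p)}>N^b_{(s_0,p)}\}.$$
It rejects when $(1+\sum_b1\{N^b_{\rm ad}\le N_{\rm ad}\})/(B+1)\le\alpha$. The *reweighted* tests replace $N$ by $\tilde N$ and leave the $N^b$ unchanged.

## 3. Theoretical properties

### 3.1 Assumptions

For $i\in I_\gamma$, let $h_i=E(\Phi\mid X_i)-u_\gamma$, where $\Phi$ is evaluated at $m$ distinct observations of sample $\gamma$, including $X_i$. Let $K,b_0>0$ be fixed.

- **(A\*)** $\log(qn)\le n^\delta$.
- **(E)** $E\exp(|\Phi_j-u_{\gamma,j}|/K)\le2$ for all $j$, in each sample.
- **(M1\*)** $E(v^\top h_i)^2\ge b_0$ for all $i$ and all unit vectors $v$ with at most $\min(s_0,2)$ nonzero entries.

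Assumption (E) is that of [20]. Their (M1) imposes (M1\*) on all $s_0$-sparse unit vectors.

Put $w_i=\pm n/n_\gamma$, signed as $e_i$, and $\sigma^2=n^{-1}\sum_iw_i^2Eh_i^2$. Let $Y_i=w_ih_i/\sigma$ and
$$\Sigma=\frac1n\sum_iEY_iY_i^\top,\qquad(\Omega_*)_{jl}=\frac1{2n}\sum_iEY_{ij}^2Y_{il}^2 .$$
For independent $G\sim N(0,\Sigma)$ and $\Gamma\sim N(0,\Omega)$, define
$$G_\Omega=G\,(1+n^{-1/2}\Gamma).$$

### 3.2 Theoretical properties of the $(s_0,p)$-norm statistics

For $z\in\mathbb R^{\mathcal P}$, let $F(z)=P(N_{(s_0,p)}\le z_p\text{ for all }p\in\mathcal P)$. Define $\tilde F$, $F_G$ and $F_*$ in the same way from $\tilde N$, $G$ and $G_{\Omega_*}$. Define $\hat F$ from $N^b$, conditionally on the data.

**Theorem 3.1.** *There is $\delta=\delta(m,\mathcal P)>0$ such that, under (A\*), (E), (M1\*) and $H_0$, the following hold for every sequence $1\le s_0\le q$.*

*(i) We have $\sup_z|\hat F(z)-F_*(z)|=o_p(1)$ and $\sup_z|\tilde F(z)-F_*(z)|=o(1)$. In particular,*
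$$\sup_z|\tilde F(z)-\hat F(z)|=o_p(1).$$

*(ii) Uniformly in $z$,*
$$\hat F(z)\le\max\{1/2,F(z)\}+o_p(1).$$

*(iii) With $r_n=n^{-1/2-\delta/2}$, uniformly in $z$,*
$$F_G((1-r_n)z)-o(1)\le F(z)\le F_G((1+r_n)z)+o(1).$$

The proof, given in the appendices, has three steps.

**Step (i) (Sketch).** If the Gaussian norm puts little mass near $z$, a standard Lindeberg argument suffices. Otherwise the Gaussian correlation inequality forces structure on the event that the norm is at most $z$. The $s_0$th order statistic is nearly deterministic there, and the coordinates above it are weakly correlated.

**Step (ii) (Sketch).** This structure reduces the norm to boundedly many smooth sums. Up to $o(n^{-1/2})$, their law depends only on $\Sigma$ and one further matrix $\Omega$. We find $\Omega=0$ for $N$, and $\Omega=\Omega_*$ for $N^b$ and $\tilde N$.

**Step (iii) (Sketch).** The rescaling by $\Gamma$ acts as independent symmetric noise. By Ehrhard's inequality, such noise cannot lower a quantile above the median.

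The next result shows how far the conclusion of [20, Theorem 3.1] holds for $N$ itself.

**Theorem 3.2.** *Assume the conditions of Theorem 3.1.*

*(i) If $s_0\le n^{1-\kappa}$ for a fixed $\kappa>0$, and $\delta=\delta(m,\mathcal P,\kappa)$ is small enough, then $\sup_z|F(z)-\hat F(z)|=o_p(1)$.*

*(ii) Let $\mathcal P=\{p\}$ with $p<\infty$. If $s_0/\{n\lambda_{\max}(\Sigma)(\log2q)^{p-1}\}\to\infty$, then $\sup_z|F(z)-\hat F(z)|\ge1/2-o_p(1)$ and $\hat P_p\ge1/2-o_p(1)$ as $n,B\to\infty$.*

**Remark 3.1.** Consider one-sample means with independent coordinates, $p=2$, $s_0=q$ and $q/n\to\lambda\in(0,\infty)$. Then $(|G|^2-q)/\sqrt{2q}\Rightarrow N(0,1)$, whereas $(|G_{\Omega_*}|^2-q)/\sqrt{2q}\Rightarrow N(0,1+\lambda)$. By Theorem 3.1, the original test has limiting size
$$1-\Phi_0\big(\sqrt{1+\lambda}\,\Phi_0^{-1}(1-\alpha)\big).$$
This is the kind of conservativeness seen in [20, Table 1], where sizes fall to $0.4\%$ at nominal level $5\%$. The example also shows that $1/2$ in Theorem 3.1(ii) cannot be lowered.

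### 3.3 Size of the individual and combined tests

**Theorem 3.3.** *Assume the conditions of Theorem 3.1, let $s_0\le q$ be arbitrary, and let $n,B\to\infty$. The original individual and combined tests satisfy $\limsup P(\text{reject})\le\alpha$ for $0<\alpha<1/2$. The reweighted individual and combined tests satisfy $P(\text{reject})\to\alpha$ for $0<\alpha<1$.*

## 4. Summary and discussion

Level control places no restriction on $s_0$. Large $s_0$ can make the original tests conservative, and reweighting restores the nominal size.

Our exponent $\delta$ is much smaller than $1/7$. The results extend [20] whenever $\log q=n^{o(1)}$, which includes all polynomial dimensions, and also for $\log q$ a small power of $n$. For small $s_0$ and $\log q$ near $n^{1/7}$, the polytope arguments are still needed. The best exponent for unrestricted $s_0$ remains open.

## Appendix A. Useful lemmas

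**Conventions.** Put $M=n^\delta$. An event is *rare* if its probability is $O((qn)^{-D})$ for every fixed $D$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le M^Cb$ for large $n$, outside a rare event. For vectors in $\mathbb R^q$ this refers to the maximum norm.

Exponents of $M$ depend only on $m$ and $\mathcal P$, and never on $\delta$. Multiplicative constants may depend on all fixed quantities. Only finitely many exponents occur. We fix $\delta$ last, so that each such power of $M$ is at most $n^{1/(1000\bar p)}$, where $\bar p$ is the largest finite element of $\mathcal P\cup\{1\}$.

A random variable is *moderate* if its $L^r$-norm is $O(r^C)$, uniformly in $n$ and $r\ge2$. It is then $O_\prec(1)$, by Markov's inequality with $r=M^2$. Products and conditional expectations of moderate variables are moderate. A kernel is *canonical* if it is centered in each argument. By repeated use of Burkholder's inequality, a sum of $A$ moderate canonical kernels of bounded order, on distinct index sets, is $\sqrt A$ times a moderate variable.

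A vector $Z$ is *admissible* if, for independent $X_1,\dots,X_n$,
$$Z=S+n^{-1/2}(\mu+Q)+O_\prec(n^{-1}),\qquad S=n^{-1/2}\sum_iY_i,\qquad Q=n^{-1}\sum_{i<k}\psi_{ik}.$$
Here $Y_i=Y_i(X_i)$ is centered, $\psi_{ik}=\psi_{ki}$ is a canonical function of $(X_i,X_k)$, all coordinates are moderate, and $\mu$ is deterministic and bounded. We also require that $\Sigma=(\rho_{jl})=\operatorname{Cov}S$ has unit diagonal, that $\operatorname{Cov}Y_i\preceq C\Sigma$, and that
$$\operatorname{Var}(Y_{ij}\pm Y_{il})\ge c>0\qquad(j\ne l).\tag{A.1}$$
Fix $R=M^C$ so that $\Gamma$ and the admissible vectors under study have maximum norm at most $R-1$ outside a rare event.

We work with $T(x)=s^{-1}\|x\|_{(s,p)}^p$ for finite $p$. The maximum norm is the case $s=p=1$. The standard variational formula [15] reads
$$T(x)=\min_{u\ge0}H_u(x),\qquad H_u(x)=u+s^{-1}\sum_j(|x_j|^p-u)_+ ,$$
with minimizer $u=|x|_{(s)}^p$. If $T(x)\le u$, at least half of the $|x_j|$ are at most $2u^{1/p}$. Hence
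$$P(T(G)\le u)\le4u^{1/p}.\tag{A.2}$$

Write $G_j=\langle a_j,g\rangle$ with $g$ standard normal and $|a_j|=1$. Put
$$\Lambda_f(x)=s^{-1}\sum_jf(x_j),\qquad V_f(x)=\Big\|s^{-1}\sum_jf(x_j)a_ja_j^\top\Big\|_F .$$
If $|b_j|\le f(x_j)/s$ for all $j$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_jb_ja_j\Big|^2\le\sum_{j,l}|b_jb_l\rho_{jl}|\le\Lambda_f(x)V_f(x).\tag{A.3}$$

**Gaussian facts.** We use the following known results.

- **(G1)** Ehrhard [7]: for convex $T_a$, the map $z\mapsto\Phi_0^{-1}P(T_a(G)\le z_a\ \forall a)$ is concave.
- **(G2)** Royen [17]: $P(g\in\mathcal K\cap\mathcal K')\ge P(g\in\mathcal K)P(g\in\mathcal K')$ for symmetric convex sets.
- **(G3)** Conditionally on $g$ lying in a convex set, $\|f-Ef\|_r\le C_r\|\,|\nabla f|\,\|_r$ for $r\ge2$. This is the Gaussian $L^r$ Poincaré inequality combined with Caffarelli's contraction theorem [1].
- **(G4)** Nazarov's inequality [2, Lemma A.1]: the maximum of $A$ centered jointly Gaussian variables with standard deviations at least $\underline\sigma$ has density at most $C\sqrt{\log2A}/\underline\sigma$.
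- **(G5)** Sudakov's inequality [13]: $A$ centered jointly Gaussian variables at mutual $L^2$-distances at least $c$ have expected maximum at least $c'\sqrt{\log A}$, with $c'=c'(c)>0$.
- **(G6)** Gaussian isoperimetry [13]: outside probability $e^{-\ell}$, $g$ is within $\sqrt{2\log(1/\beta)}+\sqrt{2\ell}$ of any given set of probability $\beta$.

Let $\mathcal C$ be a symmetric convex event for a centered Gaussian vector, and let $x$ be a linear form with variance in $(0,1]$. By Prékopa's theorem on log-concave marginals, $P(\mathcal C\mid x)$ is even and log-concave. So the conditional hazard rate of $x$ on $[0,\infty)$ is at least the Gaussian one, which exceeds $1/2$. That is,
$$P(x>t+h\mid\mathcal C)\le e^{-h/2}P(x>t\mid\mathcal C),\qquad t,h\ge0.\tag{A.4}$$

**Lemma A.1.** *Let $0<h<1$. On $[-R,R]^q$, each of $T$ and $x\mapsto|x|_{(k)}$ is within $h$ of a function $f$ satisfying $|\partial_y^rf|\prec h^{1-r}\|y\|_\infty^r$ everywhere, for $r=1,2,3$.*

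Call $f$ *$\beta$-smooth* if $|\partial_y^rf|\prec\beta^r\|y\|_\infty^r$ for $r=1,2,3$. A *hybrid* $S'$ is obtained from $S$ by replacing some $Y_i$ with independent centered Gaussian vectors of the same covariance. Lindeberg's replacement gives $|Ef(S')-Ef(G)|\prec n^{-1/2}\beta^3$.

Apply this to products of smooth ramps in the functions of Lemma A.1. An implication between boundedly many inequalities for these functions then passes from $G$ to $S$ and $Z$, with margins $h\ge n^{-1/10}$ and an extra failure probability $O_\prec(n^{-1/5})$. We call this *coarse transfer*.

The next lemma is the main geometric tool. It holds for every correlation matrix.

**Lemma A.2.** *Let $f$ be even and convex with $f(0)=0$. Let $v\ge1/n$ and $y+v\prec1$. Suppose that*
$$P(\Lambda_f(G)<y-v\sqrt\ell)\le e^{-\ell}\quad(\ell\ge1),\qquad P(\Lambda_f(G)\le y+v)\ge\frac1{2M}.$$
*Then $V_f(G)\prec v$ on the event $\{\Lambda_f(G)\le y+v\}$.*

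For a sufficiently large exponent $C_1$, set
$$\tau=M^{-C_1},\qquad\lambda_0=M/\tau,\qquad d=M^4\lambda_0(s^{-1/2}+n^{-1/2}),\qquad k_0=\lceil1/\delta\rceil .$$

**Lemma A.3.** *Let $Z$ be admissible and $t\ge0$ deterministic. Outside an event of probability $O(M^{-2})$, the following hold whenever at most $8s$ of the $|Z_j|$ exceed $t+M^{-3}$.*

*(a) If $Z=G$, every interval $I\subset[t-M^{-3}/8,\infty)$ contains at most $Cs(\lambda_0|I|+d)$ of the $|G_j|$.*

*(b) Let $r$ be any 1-Lipschitz function supported on an interval of length $h\le1/(M\lambda_0)$ within $\{|x|\ge t-M^{-3}/8\}$, and orthogonal to the polynomials of degree less than $k_0$. Then*
$$|\Lambda_r(Z)|\le hd+M^C\tau n^{-1/2},$$
*where $C$ does not depend on $C_1$.*

## Appendix B. Proof of main results

For admissible $Z$, put $\bar\psi_i=n^{-1}\sum_{k\ne i}E(\psi_{ik}Y_k\mid X_i)$. We say that $Z$ has *type $\Omega$* if
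$$\bar\psi_i+\tfrac12(Y_i^2-EY_i^2)=\xi_i+\mu Y_i+O_\prec(n^{-1}),\tag{B.1}$$
where $\xi_i=\xi_i(X_i)$ is centered and moderate, $EY_i\xi_i^\top=0$, and $n^{-1}\sum_i\operatorname{Cov}\xi_i=\Omega$.

Set $\epsilon_0=n^{-1/2}/M$. Choose $\Delta_0=M^{C_0}n^{-1/2}$, with $C_0\ge0$, so that $|T(G_\Omega)-T(G)|\le\Delta_0/4$ outside a rare event.

**Lemma B.1.** *Under $H_0$, $N$ has type $0$, while $\tilde N$ and $N^b$ have type $\Omega_*$. In each case $\operatorname{Cov}S=\Sigma$. The pair $(N^1,N^2)\in\mathbb R^{2q}$ has type $\operatorname{diag}(\Omega_*,\Omega_*)$, with $\operatorname{Cov}S=\operatorname{diag}(\Sigma,\Sigma)$.*

**Lemma B.2.** *Let $Z$ have type $\Omega$. Let $T_a$ be boundedly many functions of the form $T$, each acting on a subset of the coordinates. Uniformly in $z$,*
$$P(T_a(G_\Omega)\le z_a-\epsilon_0\ \forall a)-o(1)\le P(T_a(Z)\le z_a\ \forall a)\le P(T_a(G_\Omega)\le z_a+\epsilon_0\ \forall a)+o(1).$$

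**Lemma B.3.** *(a) For each $T$ and $z$ there is a deterministic linear form $L$ such that, outside probability $o(1)$ uniformly in $z$, the inequality $T(G_\Omega)\le z$ implies $T(G)\le z+\epsilon_0-L(\Gamma)$.*

*(b) If $s\le nM^{-C}$ for a suitable $C$, then $\sup_zP(|T(G)-z|\le\Delta_0)\le1/M$.*

When $s_0=1$, condition (A.1) may fail and is omitted. It is used only in the rigid case of Appendix C, which cannot occur for $s=1$ by (C.3).

### B.1 Proof of Theorem 3.1

We express all distribution functions on the scale of the functions $T$.

First we prove anti-concentration. By Jensen's inequality, $\Omega_*\succeq\frac12\mathbf 1\mathbf 1^\top$. Hence $\Gamma=\zeta\mathbf 1/\sqrt2+\Gamma'$, with $\zeta$ standard normal and independent of $(G,\Gamma')$. While $|\zeta|$ and $\|\Gamma'\|_\infty$ are at most $\sqrt n/4$, the quantity $\log T(G_{\Omega_*})$ increases in $\zeta$ at rate at least $c/\sqrt n$. Levels below $M^{-1/2}$ are negligible by (A.2). Therefore
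$$\sup_zP(|T(G_{\Omega_*})-z|\le2\epsilon_0)\le C\epsilon_0\sqrt{nM}+o(1)=o(1).\tag{B.2}$$

*Part (i).* Lemmas B.1 and B.2 and (B.2) give, uniformly in $z$,
$$\tilde F(z)=F_*(z)+o(1),\qquad E\hat F(z)=F_*(z)+o(1),\qquad E\hat F(z)^2=F_*(z)^2+o(1).$$
The last relation uses the pair $(N^1,N^2)$, a device due to Hoeffding [10]. Thus $\sup_zE|\hat F(z)-F_*(z)|^2\to0$. The marginals of $F_*$ are continuous, so monotonicity and a finite grid of marginal quantiles give uniform convergence in probability.

*Part (ii).* Fix $z$ and put $\theta=\max\{0,\Phi_0^{-1}F_G(z)\}$. For $\theta\ge0$ we have $\Phi_0(\theta+r)+\Phi_0(\theta-r)\le2\Phi_0(\theta)$ for all $r$. So (G1) gives, for every $y\in\mathbb R^{\mathcal P}$,
$$F_G(z+y)+F_G(z-y)\le2\max\{1/2,F_G(z)\}.$$
This is also immediate if one term on the left vanishes. Let $L$ collect the forms of Lemma B.3(a) at the levels $z_p-2\epsilon_0$. As $L(\Gamma)$ is symmetric and independent of $G$,
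$$F_*(z)\le F_*(z-2\epsilon_0)+o(1)\le EF_G(z-\epsilon_0-L(\Gamma))+o(1)\le\max\{1/2,F_G(z-\epsilon_0)\}+o(1).$$
Lemma B.2 with $\Omega=0$ gives $F_G(z-\epsilon_0)\le F(z)+o(1)$. Now apply part (i).

*Part (iii).* Apply Lemma B.2 with $\Omega=0$. If every $z_p\ge M^{-1/4}$, then $\epsilon_0/z_p=o(r_n)$. Otherwise all three probabilities are $o(1)$ by (A.2). ∎

### B.2 Proof of Theorem 3.2

For (i), take $\delta$ so small that $M^C\le n^\kappa$. Lemmas B.2 and B.3(b) show that both $F$ and $F_*$ equal $F_G+o(1)$ uniformly. Apply Theorem 3.1(i).

For (ii), the Gaussian Poincaré inequality gives
$$\operatorname{Var}T(G)\le C\lambda_{\max}(\Sigma)(\log2q)^{p-1}/s_0=o(1/n).$$
Also $ET(G)\ge c$. By Lemma B.2 there is $z=ET(G)+o(n^{-1/2})$ with $F(z)\to1$. If $\mathcal T$ indexes the $s$ largest $|G_j|$, convexity gives
$$T(G_\Omega)\ge T(G)+\frac p{s\sqrt n}\sum_{j\in\mathcal T}|G_j|^p\Gamma_j .\tag{B.3}$$
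For $\Omega=\Omega_*$, the last term is conditionally centered normal with standard deviation at least $T(G)/\sqrt{2n}$. Hence $F_*(z)\le1/2+o(1)$. Both assertions follow from Theorem 3.1(i). ∎

### B.3 Proof of Theorem 3.3

By Theorem 3.1(i) and the Glivenko–Cantelli theorem, which is uniform over distributions, the empirical distribution function of the $B$ draws is uniformly $F_*+o_p(1)$. For individual tests, the claims now follow from Theorem 3.1(i) and (ii).

For the combined test, let $z(t)$ be the vector of marginal $(1-t)$-quantiles of $F_*$. The map $t\mapsto F_*(z(t))$ is $|\mathcal P|$-Lipschitz. Take a small $e>0$, and choose $t$ with $F_*(z(t))=1-\alpha-e$. With probability tending to one:

- a fraction at least $\alpha+e/2$ of the draws exceed $z(t)$ in some coordinate, and each of them has $N^b_{\rm ad}\le t+e$;
- if all observed norms are at most $z(t+3e)$, then $N_{\rm ad}\ge t+2e$.

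In the second situation the test accepts. By Theorem 3.1, the rejection probability is therefore at most $\alpha+(1+3|\mathcal P|)e+o(1)$. For $N$ this uses $\alpha+(1+3|\mathcal P|)e<1/2$, while for $\tilde N$ no such condition is needed.

For the lower bound with $\tilde N$, choose $t$ with $F_*(z(t))=1-\alpha+e$. With probability tending to one, all but a fraction $\alpha-e/2$ of the draws have $N^b_{\rm ad}\ge t-e$. If some observed norm exceeds its coordinate of $z(t-3e)$, then $N_{\rm ad}\le t-2e$ and the test rejects. This has probability at least $\alpha-(1+3|\mathcal P|)e-o(1)$. Let $e\to0$. ∎

## Appendix C. Proof of lemmas in Appendix B

### C.1 Proof of Lemma B.1

Write $i\sim k$ if $i$ and $k$ belong to the same sample. For $i\sim k$, let $g_{ik}$ be the second canonical Hoeffding kernel multiplied by $(m-1)w_i|w_i|/\sigma$. Otherwise, or if $m=1$, let $g_{ik}=0$. Put
$$\kappa_{ik}=g_{ik}-|w_i|Y_k1\{i\sim k\},\qquad\bar g_i=n^{-1}\sum_{k\ne i}E(g_{ik}Y_k\mid X_i).$$
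Hoeffding's decomposition, applied to $\hat u_\gamma$ and conditionally on $X_i$ to $\hat Q_i$, gives
$$\frac{\sqrt n(\hat u_1-\hat u_2)}{m\sigma}=S+n^{-3/2}\sum_{i<k}g_{ik}+O_\prec(n^{-1}),$$
$$\hat Y_i:=\frac{ne_i}{m\sigma}=Y_i+\frac1n\sum_{k\ne i}\kappa_{ik}+O_\prec(n^{-1}).$$
Square the second expansion and apply Hoeffding's decomposition to the cross term. This yields
$$\frac1n\sum_i\hat Y_i^2=1+\frac1n\sum_id_i+O_\prec(n^{-1}),\qquad d_i=Y_i^2-EY_i^2+2\bar g_i .$$

Expanding the inverse square root shows that $N$ is admissible, with
$$\psi_{ik}=g_{ik}-\tfrac12(Y_id_k+Y_kd_i),\qquad\mu=-\frac1{2n}\sum_iEY_id_i .$$
The covariance requirements follow from (E), (M1\*) and $n_1\asymp n_2$. Up to $O_\prec(n^{-1})$,
$$\bar\psi_i=\bar g_i+\mu Y_i-\tfrac12d_i=\mu Y_i-\tfrac12(Y_i^2-EY_i^2).$$
So (B.1) holds with $\xi_i=0$. This is the cancellation due to the jackknife.

For the other vectors, adjoin the multipliers to $X_i$. For $\tilde N$, conditioning on the data shows that $n^{-1}\sum_i(\varepsilon_i^2-1)(\hat Y_i^2-Y_i^2)\prec n^{-1}$. The calculation above therefore applies with $d_i+(\varepsilon_i^2-1)Y_i^2$ in place of $d_i$, and gives $\xi_i=-\frac12(\varepsilon_i^2-1)Y_i^2$.

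For $N^b$, the linear summands are $\varepsilon_iY_i$, we have $\mu=0$, and
$$\psi_{ik}=\varepsilon_i(\kappa_{ik}-\tfrac12Y_id_k)+\varepsilon_k(\kappa_{ki}-\tfrac12Y_kd_i).$$
Hence $\bar\psi_i=\bar g_i-\frac12d_i+O_\prec(n^{-1})$, and (B.1) holds with $\xi_i=\frac12(\varepsilon_i^2-1)Y_i^2$.

In both cases $\xi_i$ is uncorrelated with the linear summand and has average covariance $\Omega_*$. For two independent sets of multipliers, all cross-covariances vanish. ∎

### C.2 The local scale

Fix $T$ and $z$. Define
$$\Delta=\min\Big\{n^{-1/100},\ \inf\{u\ge\Delta_0:P(|T(G)-z|\le u)\ge1/M\}\Big\},\qquad\epsilon=\epsilon_0\Delta/\Delta_0 .$$
Then $\Delta\prec\epsilon\le\Delta/M$, and
$$\text{either }\epsilon=\epsilon_0\quad\text{or}\quad P(|T(G_\Omega)-z|\le\epsilon)=o(1).\tag{C.1}$$
Call $(T,z)$ *diffuse* if $\Delta=n^{-1/100}$, and *rigid* otherwise. In the rigid case, $P(|T(G)-z|\le\Delta)\ge1/M$. We assume rigidity until the end of Section C.3. Fix $C_1$ so large that the last term in Lemma A.3(b) is at most $\epsilon_0/(MR^p)$.

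**Lemma C.1.** *We have $s^{-1/2}\prec\Delta$. There is also a deterministic $t_*\ge0$ such that the following hold for each $\Delta'\in[\Delta,n^{-1/300}]$.*

*(a) On $\{T(G)\le z+\Delta'\}$ we have $|G|_{(s)}-t_*\prec n^{-1/(600p)}$.*

*(b) There are a function $f=(|\cdot|^p-t^p)_+$, with $t-t_*\prec n^{-1/(600p)}$, and a symmetric convex event on which $V_f(G)\prec\Delta'$. This event contains $\{T(G)\le z+\Delta'\}$ up to probability $O(M^{-2})$.*

*Proof.* **Step (i).** Rigidity and (A.2) give $M^{-C}\le z\le M^C$. The concave function $\Phi_0^{-1}P(T(G)\le\cdot)$ increases by at least $1/M$ on $[z-\Delta,z+\Delta]$, and is at most $\sqrt{2\log M}$ at $z-\Delta$. Hence
$$P(T(G)<z-M^2\Delta\sqrt\ell)\le e^{-\ell},\qquad\ell\ge1.\tag{C.2}$$

Now put $\ell=s\log(3qn)$. By a net argument, $\|x\|_{(s,p)}$ is within a factor $1-1/n$ of a maximum of at most $e^\ell$ linear forms. At a level $w>0$, the forms with standard deviation below $w/(2\sqrt\ell)$ exceed $w$ with total probability at most $e^{-\ell}$. Applying (G4) to the others gives $1/M\le M^C\Delta\ell+1/n$. Thus
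$$s^{-1}\prec\Delta .\tag{C.3}$$

**Step (ii).** For $u\in\{0,\Delta',2\Delta',\dots\}$, let $\mathcal K_u=\{H_u(G)\le z+2\Delta'\}$. At most $n$ of these events are nonempty. The slope of $u\mapsto H_u$ is at most one. So if $T(G)\le z+\Delta'$, then $\mathcal K_u$ occurs for the first grid point $u\ge|G|_{(s)}^p$.

Let $u_-\le u_+$ be the extreme grid points with $P(\mathcal K_u)\ge e^{-M^2/4}$. Outside a rare event,
$$T(G)\le z+\Delta'\quad\Longrightarrow\quad|G|_{(s)}^p\in[u_--\Delta',u_+].\tag{C.4}$$
Put $D=u_+-u_-$ and $w=M^3\Delta'$. We claim that, if $u_+>0$,
$$(D+\Delta')^2u_+^{1/p-1}\prec\Delta'.\tag{C.5}$$
For $D\le18w$ this follows from $D+\Delta'\le2u_+\prec1$.

Suppose $D>18w$. By (G2), $\mathcal C=\mathcal K_{u_-}\cap\mathcal K_{u_+}$ has probability at least $e^{-M^2/2}$. By convexity and (C.2), the function $u\mapsto E(H_u(G)\mid\mathcal C)$ takes values in $[z-2w,z+w]$ on $[u_-,u_+]$. It is convex with derivative $1-\bar n(u)$, where
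$$\bar n(u)=s^{-1}\sum_jP(|G_j|^p>u\mid\mathcal C).$$
For $u_1=u_-+D/3$ and $u_2=u_+-D/3$, it follows that $\bar n(u_1)\le1+9w/D$ and $\bar n(u_2)\ge1-9w/D$. Then (A.4) gives $u_2^{1/p}-u_1^{1/p}\le Cw/D$. The left side is at least $Du_+^{1/p-1}/(3p)$, which proves (C.5).

In particular $D+\Delta'\prec\sqrt{\Delta'}$. The intervals in (C.4) for $\Delta'$ and for $\Delta$ intersect, because $P(T(G)\le z+\Delta)\ge1/M$. Let $t_*$ be the value of $u_+^{1/p}$ for $\Delta'=\Delta$. This proves (a), and shows that $t=u_+^{1/p}$ is as close to $t_*$ as (b) requires.

**Step (iii).** On $\{T(G)\le z+\Delta'\}$, apply Lemma A.3(a) to $I=[|G|_{(s)},t]$. If $u_+>0$, then $|I|\le(D+\Delta')u_+^{1/p-1}$. By (C.3) and (C.5), outside probability $O(M^{-2})$,
$$H_{u_+}(G)-T(G)\le C(D+\Delta')(\lambda_0|I|+d)\prec\Delta'.$$
If $u_+=0$, the left side vanishes. Since $H_{u_+}\ge T$, (C.2) allows us to apply Lemma A.2 with $y=z-u_+$ and $v=M^C\Delta'$. This gives (b).

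Finally take $\Delta'=\Delta$. By (C.3), $d\to0$. Lemma A.3(a) then shows that, on the event just used, at least $s/2$ of the $|G_j|$ exceed $t+c/\lambda_0$. The diagonal terms of $V_f^2$ give $V_f(G)^2\ge(c/\lambda_0)^{2p}/(2s)$. This and $V_f(G)\prec\Delta$ hold together with positive probability, so $s^{-1/2}\prec\Delta$. ∎

### C.3 Reduction to smooth sums

Lemma C.1 gives $d\prec\epsilon$. We can therefore fix $\eta=M^{-C_2}$ with
$$R^{p+1}\lambda_0\eta\le M^{-4},\qquad R^p\eta d\le\epsilon/M.\tag{C.6}$$

**Cutoffs.** Let $\mathsf s(x)=1/(1+e^{-x})$ and
$$\pi(x)=\sum_\pm\mathsf s\big(M^2(\pm x-t_*-3\eta)/\eta\big).$$
Then $0<\pi\le1$ and $|\pi^{(r)}|\prec\pi$ for $r\le3$. Moreover $\pi\ge1/2$ for $|x|\ge t_*+3\eta$, and $\pi\le2e^{-M^2}$ for $|x|\le t_*+2\eta$. In particular $\pi\prec f+e^{-M^2}$ for each $f$ of Lemma C.1(b), so that assertion also holds for $V_\pi$.

Put $v_c=M^C\max(\Delta,n^{-1/10})$ with $C$ large, and define
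$$\vartheta=v_c^{1/4},\qquad\mathcal E_h=\{x:V_\pi(x)\le hv_c,\ \Lambda_\pi(x)\le2h\}.$$
Since $n^{-1/2}\le\Delta\le n^{-1/100}$,
$$n^{-1/40}\le\vartheta\le1,\qquad\vartheta/\Delta\prec n^{19/40},\qquad n^{-1/2}\vartheta^{1/2}\prec n^{-1/80}\Delta .\tag{C.7}$$

The functions $\log V_\pi$ and $\log\Lambda_\pi$ are 1-smooth. So for each fixed $h\ge1$ there is a 1-smooth $\chi_h$ between the indicators of $\mathcal E_h$ and $\mathcal E_{h+1}$. Also, a perturbation of size $O_\prec(n^{-1/2})$ maps $\mathcal E_h$ into $\mathcal E_{h+1}$.

Apply Lemma C.1 with $\Delta'=3\max(\Delta,n^{-1/10})$, followed by coarse transfer with ramps also in $\log V_\pi$ and $\log\Lambda_\pi$. For admissible $Z$, outside probability $O(M^{-2})$,
$$T(Z)\le z+\Delta\quad\Longrightarrow\quad S\in\mathcal E_1\ \text{ and }\ \big||Z|_{(s)}-t_*\big|\le\eta.\tag{C.8}$$

**Removing the kink.** Let $\phi_2$ be a smooth even cutoff that vanishes for $|x|\le t_*+4\eta$ and for $|x|\ge R+1$, and equals one for $t_*+5\eta\le|x|\le R$. Let $\phi_1=|x|^p\phi_2$. Choose even functions $\phi_3,\dots,\phi_{k_0+2}$, supported on $t_*+4\eta\le|x|\le t_*+5\eta$, such that
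$$\int_0^\infty\phi_{k+3}(x)\Big(\frac{x-t_*}\eta\Big)^i\,dx=\eta1\{i=k\},\qquad0\le i,k<k_0 .$$
These functions, and the inner ramp of $\phi_2$, are taken to be rescaled copies of fixed smooth functions.

For $t\ge0$ with $|t-t_*|\le\eta$, matching moments gives, on $[-R,R]$,
$$(|x|^p-t^p)_+=\phi_1-t^p\phi_2+\sum_{k\ge3}b_k(t)\phi_k+r_t,\qquad|b_k(t)|\le CR^p\eta .$$
Here $r_t$ is even and $CR^p$-Lipschitz. On the positive half-line it is supported on $[t,t_*+5\eta]$ and has $k_0$ vanishing moments. Put $\Lambda=(\Lambda_{\phi_k})_k$ and
$$\mathsf m(\lambda)=\min_{t\ge0,\ |t-t_*|\le\eta}\Big\{t^p+\lambda_1-t^p\lambda_2+\sum_{k\ge3}b_k(t)\lambda_k\Big\}.$$
This function has a Lipschitz constant $1\le\Theta\prec1$.

If $S\in\mathcal E_2$, at most $8s$ of the $|S_j|$ exceed $t_*+3\eta$. Lemma A.3(b), (C.6) and (C.8) therefore give, with probability $1-o(1)$,
$$\begin{aligned}S\in\mathcal E_2&\ \Longrightarrow\ T(Z)\le\mathsf m(\Lambda(Z))+\epsilon/8,\\ T(Z)\le z&\ \Longrightarrow\ S\in\mathcal E_1\ \text{ and }\ \mathsf m(\Lambda(Z))\le T(Z)+\epsilon/8 .\end{aligned}\tag{C.9}$$

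**Lemma C.2.** *Let $\phi=\phi_k^{(r)}$ with $0\le r\le3$. There is a deterministic $c=c(\phi)\in\mathbb R^q$, equal to zero for odd $\phi$, with $\|c\|_1\prec1$ and $\sum_{j,l}|c_jc_l\rho_{jl}|\prec\vartheta^2$. For fixed $h$ and $D$, uniformly over hybrids $S'$ and $b\in[-1,1]^q$,*
$$P\Big(S'\in\mathcal E_h,\ \Big|\sum_jb_j\{\phi(S_j')/s-c_j\}\Big|>M^C\vartheta\Big)=O(n^{-D}).$$
*The exponent $C$ does not depend on $h$ or $D$.*

The same bound holds after deleting one or two summands, since this moves $S'$ by $O_\prec(n^{-1/2})$. By conditioning, it also holds for independent random weights $b\prec1$.

*Proof.* Let $f(x)=(|x|-t_*-3\eta)_+$, so that $|f'|\le2\pi$ and $|\phi|+|\phi'|\prec f$. The event $\mathcal D=\{G\in\mathcal E_M,\|G\|_\infty\le R\}$ has probability at least $1/M-O(M^{-2})$, by (C.8). On it, (A.3) gives $|\nabla_g\Lambda_f(G)|\prec\vartheta^2$.

Let $y$ be a conditional median of $\Lambda_f(G)$ given $\mathcal D$. Let $\mathcal D_+$ and $\mathcal D_-$ be the parts of $\mathcal D$ where $\Lambda_f\ge y$ and $\Lambda_f\le y$. By (G6), $g$ is within $M\sqrt\ell$ of each of these sets, each time outside probability $e^{-\ell}$.

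The tangent inequality at a nearby point of $\mathcal D_+$ gives $P(\Lambda_f(G)<y-v\sqrt\ell)\le e^{-\ell}$ with $v=M^C\vartheta^2$. The tangent inequality at $g\in\mathcal D$, evaluated at a nearby point of $\mathcal D_-$, shows that $\mathcal D\subset\mathcal K:=\{\Lambda_f(G)\le y+v\}$ up to a rare event. Lemma A.2 now gives $V_f(G)\prec\vartheta^2$ on $\mathcal K$.

Set $c_j=E(\phi(G_j)\mid\mathcal K)/s$. Symmetry, Jensen's inequality and the Cauchy–Schwarz inequality give the stated properties of $c$. Write $F_b$ for the centered sum in the lemma. By (A.3), $|\nabla_gF_b|\prec\vartheta$ on $\mathcal K$. So (G3) and Markov's inequality, with a large fixed $r$, prove the claim for $S'=G$.

For hybrids, let $\mathcal B_h=\mathcal E_h\cap\{|F_b|>M^{C+1}\vartheta/h\}$, and let $p_h$ be its largest probability under a hybrid. There is a $\vartheta^{-1}$-smooth function between the indicators of $\mathcal B_h$ and $\mathcal B_{h+1}$. In Lindeberg's replacement for this function, a remainder vanishes unless the adjacent hybrid lies in $\mathcal B_{h+2}$ or a rare event occurs. Hence
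$$p_h\le O(n^{-D})+M^Cn^{-1/2}\vartheta^{-3}p_{h+2}\le O(n^{-D})+n^{-1/3}p_{h+2}.$$
A bounded number of iterations completes the proof. ∎

**Lemma C.3.** *Let $Z$ be admissible, $\phi=\phi_k$ and $c=c(\phi'')$. Outside probability $o(1)$, on $\{S\in\mathcal E_2\}$,*
$$\Big|\Lambda_\phi(Z)-\Lambda_\phi(S)-n^{-1}\sum_i\langle c,\bar\psi_i\rangle\Big|\le M^Cn^{-1/2}\vartheta^{1/2}.$$

*Proof.* Expand $\Lambda_\phi$ around $S$. The second-order remainder is $O_\prec(n^{-1})$. The term in $\mu$ is covered by Lemma C.2, because $\phi'$ is odd. Put
$$U=n^{-1/2}\sum_i\bar\psi_i,\qquad W=s^{-1}\sum_j\phi'(S_j)Q_j-\langle c,U\rangle,\qquad H=\chi_2(S)W .$$
It remains to show that $E(HW)\prec\vartheta$.

Fix $i<k$. Let $S^0$ and $H^0$ be the values obtained by deleting from $(S,Q,U)$ all terms that involve $X_i$ or $X_k$. Restoring these observations separately and jointly gives
$$H=H^0+H_i+H_k+H_{ik}.$$
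Here $H_i$ does not involve $X_k$, and $H_k$ does not involve $X_i$. Restoring one observation changes $(S,Q,U)$ by $O_\prec(n^{-1/2})$, and the joint term is $\psi_{ik}/n$. Since $\chi_2$ is 1-smooth,
$$H^0\prec1,\qquad H_i,H_k\prec n^{-1/2},\qquad H_{ik}\prec n^{-1}.$$
Outside a rare event, all four terms vanish unless $S^0\in\mathcal E_4$.

Decompose $\phi'(S_j)$ in the same way. Its four terms have leading parts
$$\phi'(S_j^0),\qquad n^{-1/2}\phi''(S_j^0)Y_{ij},\qquad n^{-1/2}\phi''(S_j^0)Y_{kj},\qquad n^{-1}\phi'''(S_j^0)Y_{ij}Y_{kj}.$$
Insert both decompositions in $E[Hs^{-1}\sum_j\phi'(S_j)\psi_{ik,j}]$. As $\psi_{ik}$ is canonical, only products involving both $X_i$ and $X_k$ contribute. Up to $O_\prec(n^{-3/2})$ there are four of them.

Two pair $H_{ik}$ with $\phi'$ and $H^0$ with $\phi'''$. These functions are odd, and their weights are independent of $S^0$. By Lemma C.2, both terms are $O_\prec(\vartheta/n)$. In the other two, Lemma C.2 replaces $\phi''(S_j^0)/s$ by $c_j$ at the same cost. With $b_{ik}=\langle c,E(\psi_{ik}Y_k\mid X_i)\rangle$, we obtain
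$$E\Big[Hs^{-1}\sum_j\phi'(S_j)\psi_{ik,j}\Big]=n^{-1/2}E(H_ib_{ik}+H_kb_{ki})+O_\prec(\vartheta/n).$$
Since $b_{ik}$ is a centered function of $X_i$, we have $E(H_ib_{ik})=E(Hb_{ik})+O_\prec(n^{-1})$. Sum over $i<k$ and divide by $n$. The right side becomes $E(H\langle c,U\rangle)+O_\prec(\vartheta)$, as required. ∎

Let $\mathbf c$ be the matrix with rows $c(\phi_k'')^\top$. For $Z$ of type $\Omega$, define
$$\Lambda^*=\Lambda(S)+n^{-1}\sum_i\mathbf c\{\xi_i-\tfrac12(Y_i^2-EY_i^2)\}.\tag{C.10}$$
The term $\mu Y_i$ in (B.1) contributes $n^{-1/2}\mathbf c(\mu S)$, whose entries have variance $O_\prec(\vartheta^2/n)$ by Lemma C.2. So Lemma C.3 and (C.7) show that (C.9) holds with $\Lambda^*$ and $\epsilon/4$ in place of $\Lambda(Z)$ and $\epsilon/8$.

The vector $G_\Omega$ is also admissible. Write $(G,\Gamma)=n^{-1/2}\sum_i(G^i,\Gamma^i)$ with i.i.d. copies, and take $\psi_{ik}=G^i\Gamma^k+G^k\Gamma^i$. Then $\bar\psi_i=(1-1/n)\Gamma^i$. The same version of (C.9) thus holds for $G_\Omega$, with
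$$S=G,\qquad\Lambda^*=\Lambda(G)+n^{-1/2}\mathbf c\Gamma .\tag{C.11}$$

### C.4 Proof of Lemma B.2

**Step (i): test functions.** For each $(T,z)$ we construct $\Psi^\pm\in[0,1]$, functions of $S$ and, in the rigid case, of $\Lambda^*$. They will satisfy, with probability $1-o(1)$,
$$\begin{aligned}&\Psi^-\le1\{T(Z)\le z\}\le\Psi^+&&\text{for }Z,\\&1\{T(G_\Omega)\le z-\epsilon\}\le\Psi^-,\qquad\Psi^+\le1\{T(G_\Omega)\le z+\epsilon\}&&\text{for }G_\Omega .\end{aligned}\tag{C.12}$$
In the diffuse case, Lemma A.1 provides such functions of $S$, and they are $n^{1/100}$-smooth.

In the rigid case we smooth at a scale that follows the size of the gradient. This idea is adapted from work on polynomial threshold functions [11, 12]. Define the vector
$$J(x)=\Big(\Delta,\ s^{-1}\sum_j\pi(x_j)a_ja_j^\top,\ \big(s^{-1}\textstyle\sum_j\phi_k'(x_j)a_j\big)_k\Big).$$
By (A.3), $|J|\prec v_c^{1/2}\prec n^{-1/200}$ on $\mathcal E_2$.

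The last components of $J(G)$ are odd in $g$, and their derivatives have Frobenius norm $O_\prec(V_\pi)$. Apply (G3) coordinatewise with $r=2$ on the event of Lemma C.1(b), and then Markov's inequality. A union bound over $O(\log n)$ dyadic values of $\Delta'$ gives, with probability $1-o(1)$,
$$T(G)\le z+n^{-1/300}\quad\Longrightarrow\quad|J(G)|\le M^C\max\{\Delta,T(G)-z\}.\tag{C.13}$$

Let $(\omega_0,\omega)$ have a fixed smooth density supported on $\{1\le\omega_0\le2,\ |\omega|\le1\}$. For $\varsigma>0$ put
$$\varphi^\pm(\lambda,\varsigma)=P\{\mathsf m(\lambda+\varsigma\omega)\le z\pm(\epsilon/2+\Theta\varsigma\omega_0)\}.$$
Changing variables to $(\varsigma\omega_0,\lambda+\varsigma\omega)$ shows that its derivatives of order $r$ are $O(\varsigma^{-r})$. Moreover,
$$1\{\mathsf m\le z+\epsilon/2\}\le\varphi^+\le1\{\mathsf m\le z+\epsilon/2+3\Theta\varsigma\},$$
$$1\{\mathsf m\le z-\epsilon/2-3\Theta\varsigma\}\le\varphi^-\le1\{\mathsf m\le z-\epsilon/2\}.$$
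Set $\Psi^\pm=\chi_1(S)\varphi^\pm(\Lambda^*,\varsigma)$, where $\varsigma=M^{-C_3}|J(S)|$.

The first line of (C.12) follows from (C.9) for $\Lambda^*$. For the second line, suppose that $\Psi^+>0$ or $T(G_\Omega)\le z-\epsilon$. In either case $G\in\mathcal E_2$ and $T(G)\le z+\Delta+3\Theta\varsigma\le z+n^{-1/300}$. By (C.13),
$$|J|\le M^C(\Delta+3\Theta M^{-C_3}|J|).$$
For $C_3$ large this forces $|J|\le2M^C\Delta$ and $3\Theta\varsigma\le\epsilon/4$. The second line follows.

**Step (ii): replacement.** Let $\Psi$ be the product over $a$ of the functions $\Psi^+$, or of the functions $\Psi^-$. In $S$ and (C.10), replace the pairs $(Y_i,\xi_i)$ one at a time by centered Gaussian pairs with the same covariance.

At one step, let $(y,\xi)$ be either version of the pair, and let $x$ be the normalized sum of the other $Y$'s. For $0\le\theta\le n^{-1/2}$, evaluate $\Psi$ along the path
$$x_\theta=x+\theta y,\qquad\lambda_\theta=\Lambda(x_\theta)+\theta n^{-1/2}\mathbf c\xi-\tfrac12\theta^2\mathbf c(y^2)+\text{const}.$$
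The constant collects the remaining terms of (C.10) and does not depend on $(y,\xi)$. The first two derivatives of $\Psi$ at $\theta=0$ are linear and quadratic in $(y,\xi)$. Their expectations therefore agree for the two versions, and it remains to bound the third derivative.

Consider a rigid factor and put $\mathbf u_\theta=(\lambda_\theta,J(x_\theta))$. Outside a rare event, the factor vanishes along the path unless $x\in\mathcal E_3$. On that set, outside probability $O(n^{-D})$,
$$\sup_\theta\big(|\mathbf u_\theta'|+|\mathbf u_\theta''|+|\mathbf u_\theta'''|\big)\le M^C\vartheta .\tag{C.14}$$
For $J$ this follows from (A.3). For $\lambda_\theta$ it follows from Lemma C.2, because $\phi_k'$ and $\phi_k'''$ are odd, and because
$$(\lambda_0'')_k=\sum_jy_j^2\{\phi_k''(x_j)/s-c_j(\phi_k'')\}.$$
Moving from $0$ to $\theta$ changes these derivatives by $O_\prec(n^{-1/2})$.

We also have
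$$E(|\mathbf u_0'|^2\mid x)\prec|J(x)|^2 .\tag{C.15}$$
For $\lambda$, use $\operatorname{Cov}y\preceq C\Sigma$ and $n^{-1/2}\le\Delta$. For the matrix component of $J$, use $|\pi'|\prec\pi$. For the last components, the Schur product theorem gives
$$E\Big(\Big|s^{-1}\sum_j\phi_k''(x_j)y_ja_j\Big|^2\,\Big|\,x\Big)\le Cs^{-2}\sum_{j,l}\phi_k''(x_j)\phi_k''(x_l)\rho_{jl}^2\prec V_\pi(x)^2 .$$

By (C.7), $n^{-1/2}\vartheta\prec n^{-1/40}|J(x)|$. So on the event (C.14) we have $|J(x_\theta)|\asymp|J(x)|$ and $|\mathbf u_\theta'|\le|\mathbf u_0'|+|J(x)|$. Put $\varrho=n^{19/40}$. Let $w$ be one plus the largest ratio $|\mathbf u_0'|/|J(x)|$ over the rigid factors. Then $Ew^2\prec1$ by (C.15), and $w\prec\varrho$ on the events (C.14).

The first three derivatives of a rigid factor are therefore bounded, up to $M^C$, by $w$, $w^2+\varrho$ and $\varrho w^2$. Those of a diffuse factor are bounded in the same sense by $n^{r/100}$, $r=1,2,3$. Leibniz's rule gives
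$$|\Psi'''|\le M^Cn^{1/100}\varrho\,w^2 .$$
On the exceptional events, $|\Psi'''|\le n^C(1+\|y\|_\infty+\|\xi\|_\infty)^C$, so they are negligible for large $D$. The total error of the $n$ replacements is
$$O_\prec(n\cdot n^{-3/2}\cdot n^{1/100}\cdot n^{19/40})=O_\prec(n^{-3/200})=o(1).$$

**Step (iii): conclusion.** After the replacements, $(S,n^{-1/2}\sum_i\xi_i)$ has the law of $(G,\Gamma)$. Then (C.10) differs from (C.11) by $(2n)^{-1}\sum_i\mathbf c(Y_i^2-EY_i^2)$. The $Y_i$ are now Gaussian, so each entry of this vector has variance at most $Cn^{-1}\sum_{j,l}c_jc_l\rho_{jl}^2\prec\vartheta^2/n$. Removing it changes $E\Psi$ by $O_\prec(n^{-1/2}\vartheta/\Delta)=o(1)$.

Thus $E\Psi$ is the same for $Z$ and $G_\Omega$, up to $o(1)$. Combining this with (C.12) and (C.1) proves the lemma. ∎

### C.5 Proof of Lemma B.3

If $\Delta>\Delta_0$, then $P(|T(G)-z|\le\Delta_0)\le1/M$, and (a) holds with $L=0$. If $\Delta=\Delta_0$, Lemma C.1 gives $s^{-1/2}\prec n^{-1/2}$. This proves (b).

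It remains to prove (a) when $\Delta=\Delta_0$. Outside a rare event, $T(G_\Omega)\le z$ implies $T(G)\le z+\Delta$, so (C.8) applies to $G$. In (B.3), the weights $1\{j\in\mathcal T\}|G_j|^p$ then agree with $\phi_1(G_j)$ unless $|G_j|\in[t_*-\eta,t_*+5\eta]$. Lemmas A.3(a) and C.2 give, outside probability $o(1)$,
$$\Big|s^{-1}\sum_{j\in\mathcal T}|G_j|^p\Gamma_j-\langle c(\phi_1),\Gamma\rangle\Big|\le CR^{p+1}(\lambda_0\eta+d)+M^C\vartheta=o(1/M).$$
Take $L(\Gamma)=pn^{-1/2}\langle c(\phi_1),\Gamma\rangle$. ∎

## Appendix D. Proof of useful lemmas in Appendix A

### D.1 Proof of Lemma A.1

We use Fermi–Dirac smoothing. List the numbers $\pm x_j$ as $x_1,\dots,x_{2q}$, and extend $y$ in the same way. With the logistic function $\mathsf s$, define $o=o_k(x)$ by
$$\sum_j\mathsf s(\beta(x_j-o))=k-1/2 .$$
Evaluating the left side at $|x|_{(k)}\pm\beta^{-1}\log(4q)$ shows that $|o-|x|_{(k)}|\le\beta^{-1}\log(4q)$.

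Differentiate in the direction $y$, and put $\bar y_j=y_j-o'$. With $\mathsf s_j^{(r)}=\mathsf s^{(r)}(\beta(x_j-o))$, this gives
$$\sum_j\mathsf s_j'\bar y_j=0,\qquad o''\sum_j\mathsf s_j'=\beta\sum_j\mathsf s_j''\bar y_j^2,\qquad o'''\sum_j\mathsf s_j'=\beta^2\sum_j\mathsf s_j'''\bar y_j^3-3\beta o''\sum_j\mathsf s_j''\bar y_j .$$
Since $|\mathsf s''|,|\mathsf s'''|\le\mathsf s'$, we get $|o^{(r)}|\le C\beta^{r-1}\|y\|_\infty^r$. Take $\beta=M^C/h$. For $T$, use $s^{-1}\sum_{k\le s}f_0(o_k)$, where $f_0$ is $\min(|t|,R)^p$ mollified at scale $1/\beta$. ∎

### D.2 Proof of Lemma A.2

Let $\mathcal K=\{g:\Lambda_f(G)\le y+v\}$. Put $\pi_j=f(G_j)/s$ and $\bar\pi_j=E(\pi_j\mid\mathcal K)$.

**Step (i): every partial sum concentrates.** Take $b\in[0,1]^q$ and $\ell\ge M^2$. Let $m(b)$ be the lower $e^{-\ell}$-quantile of $\langle b,\pi\rangle$. Both $\langle b,\pi\rangle$ and $\langle\mathbf 1-b,\pi\rangle$ are even convex functions of $g$. By (G2),
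$$P(\Lambda_f(G)\le m(b)+m(\mathbf 1-b))\ge e^{-2\ell}.$$
The lower tail hypothesis, used at $4\ell$, then gives $m(b)+m(\mathbf 1-b)\ge y-2v\sqrt\ell$.

So on $\mathcal K$, outside probability $2e^{-\ell}$, we have $\langle b,\pi\rangle\in[m(b),m(b)+3v\sqrt\ell]$. As $\langle b,\pi\rangle\le y+v\prec1$ on $\mathcal K$, its conditional mean is within $v$ of this interval. Hence
$$P(\langle b,\pi-\bar\pi\rangle<-4v\sqrt\ell)\le e^{-\ell},\qquad P(\mathcal K,\ \langle b,\pi-\bar\pi\rangle>4v\sqrt\ell)\le2e^{-\ell}.\tag{D.1}$$

**Step (ii): the averaged weights.** We show that $\bar V:=\|\sum_j\bar\pi_ja_ja_j^\top\|_F\prec v$. Assume $\bar V>0$. Put $A=(2\bar V)^{-1}\sum_j\bar\pi_ja_ja_j^\top$ and $b_j=a_j^\top Aa_j\in[0,1/2]$. Then $\langle b,\bar\pi\rangle=\bar V/2$.

Let $g_1\sim N(0,I-A)$ and $g_2\sim N(0,A)$ be independent. The likelihood ratio of $g_1$ with respect to $g$ has second moment $\det(I-A^2)^{-1/2}\le2$. So events that are rare for $g$ are rare for $g_1$.

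Put $\beta=1/(8M^2)$. By (G2), $g_1+g_2$ and $g_1-g_2$ both lie in $\mathcal K$ with probability at least $2\beta$. Let $\mathcal C$ be the set of $g_1$ for which this has conditional probability at least $\beta$. Then $P(g_1\in\mathcal C)\ge\beta$, and $\mathcal C$ is symmetric and convex by Prékopa's theorem.

Write $x_j=\langle a_j,g_1\rangle$, $h_j=\beta\sqrt{b_j}/2$, and $D_hf(x)=f(x+h)+f(x-h)-2f(x)$. This second difference is nonnegative and nondecreasing in $|h|$. We have $P(|\langle a_j,g_2\rangle|<h_j)\le\beta/2$. Fix $g_1\in\mathcal C$ and average over $g_2$, conditionally on $g_1\pm g_2\in\mathcal K$. This gives
$$\frac1{2s}\sum_jD_{h_j}f(x_j)\le2\{y+v-\Lambda_f(x)\}.\tag{D.2}$$
By the lower tail hypothesis, the right side has mean $O_\prec(v)$ given $\mathcal C$.

For $t\ge0$ and $0\le h\le1$, (A.4) yields
$$E\{(h-|x_j-t|)_+\mid\mathcal C\}\ge\frac{h^2}{16}P(x_j>t\mid\mathcal C)\ge\frac{h^2}{32}E\{(x_j-t)_+\mid\mathcal C\}.$$
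The integrand on the left is the second difference of $(x-t)_+$. As $f$ is a positive mixture of the functions $(\pm x-t)_+$ with $t\ge0$, it follows that
$$E(D_hf(x_j)\mid\mathcal C)\ge\frac{h^2}{32}E(f(x_j)\mid\mathcal C).$$
So (D.2) gives $E(s^{-1}\sum_jb_jf(x_j)\mid\mathcal C)\prec v$. By the first bound in (D.1), transferred to $g_1$, this mean is at least $\bar V/2-M^Cv$. Hence $\bar V\prec v$.

**Step (iii): the random weights.** Put $\bar m_j=\sum_l\bar\pi_l\rho_{jl}^2$. For each nonempty $\mathcal J\subset\{1,\dots,q\}$, apply (D.1) with $b_l=\min(1,\sum_{j\in\mathcal J}\rho_{jl}^2)$ and $\ell=M^2|\mathcal J|$. By a union bound, on $\mathcal K$ and outside a rare event, every $\mathcal J$ satisfies
$$\sum_l\pi_l\min\Big(1,\sum_{j\in\mathcal J}\rho_{jl}^2\Big)\le\sum_{j\in\mathcal J}\bar m_j+4Mv\sqrt{|\mathcal J|}.\tag{D.3}$$

Fix such an outcome. Write $V=V_f(G)$ and $m_j=\sum_l\pi_l\rho_{jl}^2$. Then $V^2=\sum_j\pi_jm_j$ and $\sum_j\pi_j\bar m_j\le V\bar V$.

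For dyadic $\theta$, let $\mathcal I_\theta=\{j:\theta/2<m_j\le\theta\}$. Form $\mathcal J$ by selecting each $j\in\mathcal I_\theta$ independently with probability $\pi_j/\theta\le1$. Then $E|\mathcal J|\le2V^2/\theta^2$. If $m_l\le\theta$, then $r_l=\theta^{-1}\sum_{j\in\mathcal I_\theta}\pi_j\rho_{jl}^2$ is at most one, and
$$E\min\Big(1,\sum_{j\in\mathcal J}\rho_{jl}^2\Big)\ge1-E\prod_{j\in\mathcal J}(1-\rho_{jl}^2)\ge1-e^{-r_l}\ge r_l/2 .$$
Averaging (D.3) over $\mathcal J$ therefore gives
$$\sum_{j\in\mathcal I_\theta}\ \sum_{l:\,m_l\le\theta}\pi_j\pi_l\rho_{jl}^2\le2V\bar V+12MvV\prec vV .$$

By symmetry, the pairs with $m_l\le m_j$ account for at least half of $V^2$. The indices with $m_j\le n^{-2}$ contribute $O_\prec(n^{-2})$, and the others fall into $O(\log n)$ dyadic classes. Thus $V^2\prec vV+n^{-2}$, which gives $V\prec v$. ∎

### D.3 Proof of Lemma A.3

**Step (i): few coordinates lie near the threshold.** By (A.1) and (G5), there is a constant $A$ such that any $A$ distinct coordinates of $G$, with arbitrary signs, have expected maximum at least $2$.

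Let $k=9s$, and suppose first that $(A+1)k\le q$. Let $U(x)$ be the sum of the $2k$ largest $|x_j|$, let $G'$ be an independent copy of $G$, and put $\theta=4M^{-3}$. By Jensen's inequality, $E(U(G+\theta G')\mid G)\ge U(G)$.

Suppose that $|G|_{(k)}-|G|_{((A+1)k)}\le\theta$. Keep the top $k$ coordinates and split the next $Ak$ into $k$ groups of size $A$. In each group select the coordinate that maximizes $\operatorname{sign}(G_j)G_j'$. This shows that $E(U(G+\theta G')\mid G)\ge U(G)+k\theta$. On the other hand,
$$EU(G+\theta G')-EU(G)=(\sqrt{1+\theta^2}-1)EU(G)\le k\theta^2\sqrt{2\log2q}.$$
So this event has probability $O(M^{-2})$.

By coarse transfer, $|Z|_{(k)}-|Z|_{((A+1)k)}>2M^{-3}$ outside probability $O(M^{-2})$. Under the hypothesis of the lemma, at most $9(A+1)s$ of the $|Z_j|$ are then at least $t-M^{-3}$. If $(A+1)k>q$, this bound is trivial.

**Step (ii): their empirical measure is nearly smooth.** Set aside a block of $\lceil\tau^2n\rceil$ observations. Let $Z^{\rm out}$ be $S+n^{-1/2}(\mu+Q)$ with all terms involving the block deleted. Let $S^{\rm in}$ be the block's contribution to $S$, and put $Z^\circ=Z^{\rm out}+S^{\rm in}$. Then
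$$S^{\rm in}\prec\tau,\qquad Z-Z^\circ\prec\tau n^{-1/2},$$
with exponents free of $C_1$. For $Z=G$ we have $Z^\circ=Z$.

Let $\mathcal J=\{j:|Z_j^{\rm out}|\ge t-M^{-3}/2\}$. For $C_1$ large, $\mathcal J$ contains every coordinate relevant to (a) and (b), outside a rare event. By Step (i) we may assume that $|\mathcal J|\le Cs$.

Condition on the observations outside the block, which determine $\mathcal J$. Let $\nu$ put mass $1/s$ at each $Z_j^\circ$, $j\in\mathcal J$. By (A.1) and the bounded third moments, its Fourier transform satisfies
$$E|\hat\nu(\lambda)|^2\le C/s+C\max_{j\ne l}\big|Ee^{\mathrm i\lambda(S_j^{\rm in}-S_l^{\rm in})}\big|\le C/s+Ce^{-c\tau^2\lambda^2},\qquad|\lambda|\le c\sqrt n .$$

Let $\nu_0$ have Fourier transform $\hat\nu(\lambda)\chi(\lambda/\lambda_0)$, where $\chi$ is a smooth, even, compactly supported function equal to one on $[-1,1]$. The $r$th derivative of the density of this signed measure is $O(\lambda_0^{r+1})$. Esseen's smoothing inequality [16, Theorem 5.1] bounds the uniform distance between the distribution functions of $\nu$ and $\nu_0$ by
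$$C\int_{\lambda_0\le|\lambda|\le c\sqrt n}\frac{|\hat\nu(\lambda)|}{|\lambda|}\,d\lambda+\frac{C\lambda_0}{\sqrt n}.$$
By Markov's inequality, this is at most $d$ outside probability $O(M^{-2})$. Part (a) follows.

For (b), integration by parts gives $|\int r\,d(\nu-\nu_0)|\le hd$. The vanishing moments and Taylor's theorem give $|\int r\,d\nu_0|\le C(h\lambda_0)^{k_0}\le C/n$. Replacing $Z^\circ$ by $Z$ costs $O_\prec(\tau n^{-1/2})$, since $|\mathcal J|\le Cs$. ∎
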